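# Piecewise polyhedral monotone operators and piecewise linear-quadratic convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik and Svaiter associate a family of convex functions with each maximal monotone operator. We ask whether this family has a piecewise linear-quadratic (PLQ) element when the operator acts on $\mathbb R^n$ and its graph is a finite union of polyhedra. We prove that it has a self-conjugate one if the domain or the range is bounded, or if the graph is a cone. For an arbitrary operator of this class, every bounded part of the graph has such a representation. The global statement fails for a piecewise affine monotone homeomorphism of the plane. The positive results come from an interpolation theorem: if, on a polytope, finitely many convex PLQ functions lie below finitely many others, then some convex PLQ function lies between the two groups. As an application, we obtain PLQ merit functions for proximal problems with centres in a bounded set.

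**Keywords:** maximal monotone operators, enlargements, piecewise linear-quadratic functions, piecewise polyhedral mappings, merit functions.

**Mathematics Subject Classification:** 47H05, 52A41, 49J53, 90C33.

## 1 Introduction and Motivation

A function on $\mathbb R^n$ is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. A multifunction is *piecewise polyhedral* if its graph is a finite union of polyhedra. By a theorem of Sun [15], [14, Prop. 12.30], a proper l.s.c. convex function is PLQ exactly when its subdifferential is piecewise polyhedral.

Many piecewise polyhedral maximal monotone operators are not subdifferentials, but they can still be described by convex functions. Put $\pi(x,v)=\langle x,v\rangle$. For a maximal monotone $T$, let $\mathcal H(T)$ be the family of l.s.c. convex functions $h\ge\pi$ that equal $\pi$ on the graph $G(T)$. This family goes back to Fitzpatrick [4]. Burachik and Svaiter [2] showed that it parametrizes their closed enlargements of $T$, and that it is invariant under
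$$\mathcal Jh(x,v)=h^*(v,x).$$
For $T=\partial f$, the element corresponding to the $\varepsilon$-subdifferential is $f(x)+f^*(v)$. It is a fixed point of $\mathcal J$, and it is PLQ whenever $T$ is piecewise polyhedral.

We study whether this last property extends beyond subdifferentials. Does $\mathcal H(T)$ contain a PLQ function whenever $T$ is piecewise polyhedral?

The general constructions do not decide this. The smallest element of $\mathcal H(T)$ is a maximum of PLQ functions, and the biggest is a convex envelope. Neither operation preserves the PLQ class: consider $\max\{x_1^2,x_2\}$ for the first, and see [7] for the second. The fixed points of $\mathcal J$ in [16] are obtained nonconstructively, and those in [1] are built from the two extremal elements.

For a piecewise polyhedral maximal monotone $T$ on $\mathbb R^n$, we prove the following.

- If $T$ has bounded domain or bounded range, or if $G(T)$ is a cone, then $\mathcal H(T)$ contains a PLQ fixed point of $\mathcal J$ (Theorem 6.1).
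- In general, every bounded part of $G(T)$ is represented exactly by a convex PLQ fixed point of $\mathcal J$ (Corollary 6.2).
- There is an explicit $T$ on $\mathbb R^2$ for which $\mathcal H(T)$ has no PLQ element (Theorem 7.1).

So an obstruction exists, but only at infinity. We do not characterize the remaining unbounded operators that have a PLQ representation, and we do not bound the number of pieces.

The main tool is an interpolation theorem for convex PLQ functions (Theorem 5.1). Its difficulty is that the upper and lower bounds may touch and need not be strictly convex, so there is no room for approximation.

Among related work, piecewise polyhedral multifunctions were studied by Robinson [13]. Li, Rockafellar and Sun [9] recently proved sum and composition rules for the maximal monotone ones. Juditsky and Nemirovski [6] developed a calculus of conic representations of monotone fields. We know of no earlier answer to the question above. Our proof uses the piecewise linear isometry theorem of Zalgaller and Krat [17, 8]. Its last step follows Richberg's idea of gluing by a regularized maximum [12].

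Section 2 sets up the interpolation problem. Section 3 solves it near the set where the bounds touch, and Section 4 provides the tools for leaving that set. Section 5 completes the proof. Sections 6 and 7 treat monotone operators, and Section 8 treats merit functions.

## 2 Basic definitions and Preliminary Results

The space $X=\mathbb R^N$ is identified with its dual, and $\delta_P$ is the indicator function of $P$. A *polyhedral set* is a finite union of polyhedra. PL means continuous and piecewise affine with finitely many pieces. *Homogeneous* means positively homogeneous, of degree two for convex or PLQ functions and of degree one for PL maps. The letters $c,C$ denote positive constants.

We use four known facts.

**(F1)** Convex PLQ functions are preserved by sums, conjugation and inf-projection, whenever the result is proper. Their subdifferentials are piecewise polyhedral [14, Chs. 10–12].

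**(F2)** If a quadratic function $Q$ is nonnegative on a polyhedron $P$, its zero set $Z\subseteq P$ is a polyhedral set. If $P$ is bounded and $Z\neq\emptyset$, then $Q\ge c\,\operatorname{dist}(\cdot,Z)^2$ on $P$ [10]. By scaling, this bound also holds for quadratic forms on polyhedral cones.

**(F3)** If a linear function $b$ is nonnegative on a polyhedral cone $K$, then $\operatorname{dist}(\xi,K\cap\ker b)\le Cb(\xi)$ on $K$ [5].

**(F4)** A finite complex of polytopes with compatible Euclidean metrics has a PL map into some Euclidean space that is isometric on each simplex of a subdivision [17, 8]; see also [11, Cor. 1.3].

Recall also that a continuous PLQ function on an open convex set is convex if and only if its Hessian is positive semidefinite on each cell and its normal derivative has a nonnegative jump across each wall.

**Definition 2.1.** A *piece* is a function $Q+\delta_P$, where $P$ is a nonempty polyhedron and $Q$ has degree at most two. A *pair* $(f,k)$ consists of two functions on $X$, each the minimum of finitely many pieces, such that
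$$f(x)+k(v)\ge\langle x,v\rangle\qquad\text{for all }x,v. \tag{1}$$
A *solution* is a l.s.c. convex function $h$ with $h\le f$ and $h^*\le k$. A *refinement* is a pair obtained by adding finitely many pieces.

A pair is *compact* if every $P$ is bounded. It is *conic* if every $P$ is a cone and every $Q$ is a quadratic form positive on $P\setminus\{0\}$.

The roles of $f$ and $k$ are symmetric, and $k^*$ is the smallest solution. Our goal is a PLQ solution.

**Lemma 2.2.** *Suppose that for every piece $Q+\delta_P$ we have $P=P'+R$, where $P'\subseteq P$ is a polyhedral set, $R$ is a cone, and $Q$ is affine on the half-lines $x+\mathbb R_+r$ with $x\in P'$, $r\in R$. If the pair restricted to the sets $P'$ has a PLQ solution $h_0$, then $(f,k)$ has one.*

*Proof.* Let $D$ and $D'$ be the closed convex hulls of $\operatorname{dom}f$ and $\operatorname{dom}k$. These are polyhedra. By (1), the slope of a piece of $k$ along $v+\mathbb R_+r$ is at least $\sup_D\langle\cdot,r\rangle$. Hence $h_1=h_0+\delta_D$ satisfies $h_1^*\le k$, and it still lies below the restricted pieces of $f$. The symmetric argument shows that $(h_1^*+\delta_{D'})^*$ is a solution. □

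We shall prove the following statement by induction on $N$. It is trivial for $N=0$.

> $(\mathbf S_N)$ Every pair on $\mathbb R^N$ whose pieces are convex quadratic forms on polyhedral cones has a homogeneous PLQ solution.

It suffices to prove $(\mathbf S_N)$ for conic pairs. Indeed, apply Lemma 2.2 with $R=P\cap\{Q=0\}$. For $P'$, take the union of the cones spanned by those sets of generators of $P$ that have no nontrivial nonnegative combination in $R$. The construction in the lemma preserves homogeneity.

From now until Section 6, all pairs are compact or conic unless otherwise stated. We treat the two cases together, with the following conventions.

- In the conic case we add the piece $M|\cdot|^2$, with $M$ large, to both $f$ and $k$.
- In that case all sets are cones, all functions are homogeneous, and the origin is disregarded. The words *point, vertex, simplex, polytope, compact* and *neighbourhood* are understood modulo positive scaling.
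- We put $\nu=1$ in the compact case and $\nu(x)=|x|^2$ in the conic case.

**Lemma 2.3.** *The conjugates $f^*$ and $k^*$ do not change if each piece is replaced by its strictly convex restrictions to faces. In particular, each is a maximum of finitely many finite convex PLQ functions.*

*Proof.* If $Q$ is not strictly convex on a face, then every point of that face lies on a chord along which $Q$ is concave. In the conic case the chord is bounded, because $Q$ is positive on the face. Pass to the endpoints and use induction on the dimension. □

**Lemma 2.4.** *Let $g$ be a maximum of finitely many finite convex PLQ functions, and suppose that $g$ is affine on a convex set $L$. If $x,x'\in\operatorname{ri}L$, then*
$$g(x'+\xi)-g(x')=g(x+\xi)-g(x)\qquad\text{for all small }\xi.$$

*Proof.* A function in the maximum that equals $g$ at one point of $\operatorname{ri}L$ equals $g$ on $L$. The others play no role near $x$ and $x'$. So we may assume that $g$ is PLQ and vanishes on $L$.

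Put $u=x'-x$ and take $v\in\partial g(x)$. Then $\langle u,v\rangle=0$, and $(x\pm\epsilon u,v)\in G(\partial g)$ for small $\epsilon$. Near $(x,v)$ the graph is a cone with that vertex. Testing monotonicity along its rays gives $\langle u,v'\rangle=0$ for all nearby $(y,v')\in G(\partial g)$.

Since $\partial g(x)$ is compact, $g$ is constant in the direction $u$ near $x$. The same holds at every point of $[x,x']$, which proves the claim. □

## 3 Solutions near the contact set

In Sections 3 and 4 we assume $(\mathbf S_N)$ in the compact case and $(\mathbf S_{N-1})$ in the conic case. We write $g=k^*$ for the smallest solution of the current pair.

The *contact set* $\mathcal C$ is the set where equality holds in (1). It is polyhedral by (F2). It lies in $G(\partial h)$ for every solution $h$, and its projection on the first factor is $\{f=g\}$. By Minty's theorem, $\mu(x,v)=x+v$ is a bi-Lipschitz homeomorphism of $G(\partial h)$ onto $X$.

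**Definition 3.1.** A point $a\in\mathcal C$ is *settled* if $\mu(a)\in\operatorname{int}\mu(\mathcal C)$. A point $x\in X$ is *determined* if $f=g$ near $x$.

Both properties are open and persist under refinement. Near a settled point, $G(\partial h)$ coincides with $\mathcal C$ for every solution $h$. Near a determined point, $g$ is PLQ.

**Remark 3.2.** Let $H$ be a solution and let $E\subseteq G(\partial H)$ be a polytope. Integration along segments gives
$$H(x)+H^*(v')-\langle x,v'\rangle=\tfrac12\langle x-x',v-v'\rangle,\qquad (x,v),(x',v')\in E. \tag{2}$$
Thus $H$ and $H^*$ are quadratic on the two projections of $E$. Adding these restrictions as pieces gives a refinement whose contact set contains $E$. We call this *adding $E$*.

**Lemma 3.3.** *Each contact point $(x_0,v_0)$ is settled in some refinement.*

*Proof.* It suffices to find a convex PLQ function $h$ such that $v_0\in\partial h(x_0)$, $h\ge k^*$ near $x_0$, and $h^*\ge f^*$ near $v_0$. We can then add the restrictions of $h$ and $h^*$ to small neighbourhoods. By Lemma 2.3 we may work with strictly convex pieces $f_i,k_j$. Discard those with $f_i^*(v_0)<f^*(v_0)$ or $k_j^*(x_0)<k^*(x_0)$, since they impose no local condition.

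In the compact case, normalize so that $x_0=v_0=0$ and $f(0)=k(0)=0$, and put $X'=X$. Each $f_i$ has a unique zero $x_i$, which is its minimizer. Let $K_i$ be the cone of feasible directions at $x_i$ along which the derivative of $f_i$ vanishes. For small $\xi\in K_i$ we have $f_i(x_i+\xi)=q_i(\xi)$, where $q_i$ is a convex quadratic form.

For small $w$, the maximum defining $f_i^*(w)$ is attained at $x_i+\xi$ with $\xi=O(|w|)$, and (F3) forces $\xi\in K_i$. Hence
$$f_i^*(w)=\langle x_i,w\rangle+r_i(w),\qquad r_i=(q_i+\delta_{K_i})^*. \tag{3}$$

In the conic case, normalize so that $\langle x_0,v_0\rangle=1$. Put $X'=v_0^\perp$, with dual $x_0^\perp$. The maximum defining $f_i^*(v_0)$ is attained at a unique point $x_0+x_i$ with $x_i\in X'$. The corresponding cone of directions is $\mathbb R(x_0+x_i)+K_i$ with $K_i\subseteq X'$. On it,
$$f_i\big(s(x_0+x_i)+\xi\big)=\tfrac12s^2+q_i(\xi)$$
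near $(s,\xi)=(1,0)$. So for $t$ near $1$ and small $w\in x_0^\perp$,
$$f_i^*(tv_0+w)=\tfrac12\big(t+\langle x_i,w\rangle\big)^2+r_i(w). \tag{4}$$

Define $v_j,K_j',q_j'$ from $k_j$ in the same way. In both cases (1) gives
$$q_i(\xi)+q_j'(\eta)\ge\langle x_i+\xi,v_j+\eta\rangle\qquad\text{for small }\xi\in K_i,\ \eta\in K_j'. \tag{5}$$
Fix a polyhedral norm and a large $L$, and put
$$\tilde f_i(z)=\inf\{q_i(\xi): z=\xi+sx_i,\ \xi\in K_i,\ s\ge L\|\xi\|\}.$$
Define $\tilde k_j$ likewise. These functions are convex, homogeneous and PLQ. We claim that they satisfy (1), that is,
$$q_i(\xi)+q_j'(\eta)\ge\langle sx_i+\xi,\,s'v_j+\eta\rangle\qquad(s\ge L\|\xi\|,\ s'\ge L\|\eta\|).$$

By (5), $\langle x_i,v_j\rangle\le0$. If this inequality is strict, the right side above is at most $ss'(\langle x_i,v_j\rangle+C/L)\le0$.

Otherwise, (5) shows that $a(\eta)=-\langle x_i,\eta\rangle$ and $b(\xi)=-\langle\xi,v_j\rangle$ are nonnegative on the two cones. It also shows that $\langle\xi,\eta\rangle\le2\sqrt{q_i(\xi)q_j'(\eta)}$ when both vanish. By (F3), for all $\xi\in K_i$ and $\eta\in K_j'$,
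$$\langle\xi,\eta\rangle\le2\sqrt{q_i(\xi)q_j'(\eta)}+C\big(\|\xi\|a(\eta)+\|\eta\|b(\xi)\big).$$
This proves the claim for $L\ge C$.

Our standing assumption now gives a homogeneous PLQ solution $h'$ of $(\min\tilde f_i,\min\tilde k_j)$ on $X'$. If $\langle x_i,w\rangle>0$, then $\tilde f_i^*(w)=+\infty$. Otherwise, for small $w$, take the maximizer $\xi$ in $r_i(w)$ and $s=L\|\xi\|\le\frac12$. This yields
$$h'^*(w)\ge\tilde f_i^*(w)\ge\tfrac12\langle x_i,w\rangle+r_i(w).$$
By (3), (4) and their counterparts for $k_j$, we may take $h=h'$ in the compact case, and $h(tx_0+z)=\frac12t^2+h'(z)$ in the conic case. □

**Proposition 3.4.** *Every polyhedral subset of $\mathcal C$ is settled in some refinement.*

*Proof.* We treat one polytope $E\subseteq\mathcal C$ at a time, by induction on its dimension. Lemma 3.3 covers points. The form $\langle u,u^*\rangle$ is nonnegative on the directions $(u,u^*)$ of the affine hull of $E$.

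*Case 1: the form vanishes on a nonzero direction $(u,u^*)$.*

We begin with an observation. Suppose that $(x,v)$ and a settled point $(x_1,v)$ lie in the relative interior of a segment of $\mathcal C$ with constant second coordinate. By Lemma 2.4, $G(\partial g)$ near $(x,v)$ is a translate of $G(\partial g)$ near $(x_1,v)$, so it is polyhedral there. By Remark 3.2, any compact set of such points $(x,v)$ can therefore be settled. The same holds with the coordinates exchanged.

Settle the relative boundary of $E$ by induction. Each remaining point $(x,v)$ lies on a chord of $E$ with direction $(u,u^*)$. In the conic case this chord is bounded and avoids the origin, because $\langle x,v\rangle$ is constant along it. The relative interior of the chord contains a settled point $(x_1,v_1)$.

By (2), the product of the two projections of the chord lies in $\mathcal C$. So the observation settles first $(x,v_1)$ and then $(x,v)$. The same two steps, with the same displacements, settle a compact neighbourhood of $(x,v)$ in $E$. Finitely many such neighbourhoods suffice.

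*Case 2: the form is positive definite.*

By Lemma 3.3 and compactness, triangulate $E$ so that each top-dimensional simplex $S$ is settled in some refinement. Let $H_S$ be the smallest solution of that refinement.

Let $N_S$ be the convex hull of $\mu(S)$ and a very small cube about its barycentre, and let $W_S$ be the part of $G(\partial H_S)$ over $N_S$. Then $W_S$ is polyhedral, and $\mu(\operatorname{ri}S)\subseteq\operatorname{int}N_S$. Given $\epsilon>0$, the cube can be chosen so that each $a\in W_S$ has a point $\bar a\in S$ with
$$|a-\bar a|\le\epsilon\operatorname{dist}(\bar a,\partial S),$$
where $\partial S$ is the relative boundary.

We claim that all the sets $W_S$ can be added simultaneously. Only (1) between two different simplices needs checking. Take $a=(x_a,v_a)\in W_S$ and $b=(x_b,v_b)\in W_{S'}$. The subgradient inequalities at $\bar a$ and $\bar b$, together with (2), give
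$$\begin{aligned}H_S(x_a)+H_{S'}^*(v_b)-\langle x_a,v_b\rangle\ge{}&\tfrac12\langle x_{\bar a}-x_{\bar b},v_{\bar a}-v_{\bar b}\rangle\\&+\langle v_{\bar a}-v_{\bar b},x_a-x_{\bar a}\rangle+\langle x_{\bar b}-x_a,v_b-v_{\bar b}\rangle.\end{aligned}$$
Both $|a-\bar a|$ and $|b-\bar b|$ are at most $\epsilon|\bar a-\bar b|$. So the right side is at least $(c-C\epsilon)|\bar a-\bar b|^2\ge0$.

The relative interiors of the top-dimensional simplices are now settled. Induction handles their faces. □

**Proposition 3.5.** *There is a refinement in which every point of the original set $\{f=g\}$ is determined.*

*Proof.* That set is a finite union of polytopes $F$ on which $g$ is quadratic. We use induction on $\dim F$, so we may assume that the relative boundary of $F$ is determined.

Suppose first that $g|_F$ is not strictly convex. Each point of $\operatorname{ri}F$ then lies on an open segment that contains determined points and along which $g$ is affine. By Lemma 2.4, $g$ is PLQ near $F$. Add its restriction to a neighbourhood of $F$ to the pieces of $f$.

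Now suppose that $g|_F$ is strictly convex. After a change of coordinates and subtraction of an affine function, we may write $x=(t,\xi)$, with $F$ spanning $\{\xi=0\}$ and $g(t,0)=\frac12|t|^2$ on $F$. Choose polytopes
$$F_1\subseteq\operatorname{ri}F_0,\qquad F_0\subseteq\operatorname{ri}F,$$
such that $F_1$ contains the undetermined points of $F$. If $F$ is a point, take $F_1=F_0=F$. We shall force all solutions to have the same subdifferential along $F_1$.

*Step 1: enlarging the subdifferentials.* The set
$$Z=\{(t,w):t\in F_0,\ ((t,0),(t,w))\in\mathcal C\}$$
is polyhedral. We have $\partial g(t,0)=\{t\}\times V(t)$, where $V(t)$ is the convex hull of the fibre of $Z$ over $t$.

Write $Z$ as a union of polytopes. Triangulate $F_0$ so that the projections of all their faces are subcomplexes. For a point $t=\sum\lambda_it_i$ of a simplex with vertices $t_i$, put
$$V'(t)=\sum\lambda_iV(t_i),\qquad \Gamma=\{(t,w):t\in F_0,\ w\in V'(t)\}.$$
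Then $\Gamma$ is polyhedral and $V'$ is Lipschitz. Moreover $Z\subseteq\Gamma$, because the part of each polytope lying over a simplex has its vertices over vertices of that simplex.

We claim that, for a suitable triangulation, the function $(t,w)\mapsto\frac12|t|^2$ on $\Gamma$ can be added to $k$. If $F$ is a point, this follows from Remark 3.2 with $H=g$.

Otherwise, the case of points provides finitely many solutions, each PLQ on a polytope, such that the interiors of these polytopes cover $F_0$. Choose the triangulation so that each simplex lies in one of these interiors, and so that all their cells meet $F_0$ in subcomplexes.

Fix a simplex $S$ with corresponding solution $H$. Take $t=\sum\lambda_it_i\in\operatorname{ri}S$, vectors $w_i\in V(t_i)$, and a direction $\xi$. For all small $\epsilon>0$ the points $(t,\epsilon\xi)$ lie in one cell, on which $H$ equals a quadratic $Q$. That cell contains $S$. Since $(t_i,w_i)\in\partial H(t_i,0)$ and $Q=\frac12|t|^2$ on $S$, we get
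$$\langle\nabla Q(t_i,0),(0,\xi)\rangle\ge\langle w_i,\xi\rangle.$$
Averaging gives $H'((t,0);(0,\xi))\ge\langle\sum\lambda_iw_i,\xi\rangle$. Hence $\{t\}\times V'(t)\subseteq\partial H(t,0)$. Thus $H^*=\frac12|t|^2$ on the part of $\Gamma$ over $S$, and $H\le f$ proves the claim. Add these pieces to $k$.

*Step 2: bounding the subdifferentials.* For $t^*\in F_0$, the function $k(t^*,w)-\frac12|t^*|^2$ is nonnegative and vanishes only on $\Gamma$. By (F2), it is at least $c\operatorname{dist}((t^*,w),\Gamma)^2$.

Take $t\in F_1$ and $\xi$ small. The maximum defining $g(t,\xi)$ is attained at some $(t^*,w)$ with $t^*\in F_0$. Put $d=|t-t^*|+\operatorname{dist}((t^*,w),\Gamma)$. Since $V'$ is Lipschitz, $\operatorname{dist}(w,V'(t))\le Cd$. Therefore
$$\begin{aligned}g(t,\xi)&\le\tfrac12|t|^2-cd^2+\max_{w'\in V'(t)}\langle w',\xi\rangle+Cd|\xi|\\&\le\tfrac12|t|^2+\max_{w'\in V'(t)}\langle w',\xi\rangle+M|\xi|^2\end{aligned}$$
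for a constant $M$. The last expression is PLQ. Add it to $f$ for $t\in F_1$ and small $\xi$.

Now $\partial g(t,0)=\{t\}\times V'(t)$ for $t\in F_1$, and all the corresponding points of $G(\partial g)$ are contact points. Settle them by Proposition 3.4. If $x$ is near $F_1$ and $v\in\partial g(x)$, then $(x,v)$ is near this settled set. Hence $(x,v)\in\mathcal C$, and $f(x)=g(x)$. □

## 4 Gluing convex functions

We shall pass from a solution near the contact set to a simple outer function by taking a modified maximum. The first lemma creates strong convexity where the two functions cross. The second uses it to keep the maximum PLQ.

**Lemma 4.1.** *Let $H$ and $p$ be finite convex functions, with $p$ strongly convex. Suppose that $B=\{H\ge p\}$ is compact, and that both functions are quadratic on the cells of a polyhedral complex covering a neighbourhood of $B$.*

*Let $H(y)=p(y)$, and let $E$ be the cell with $y\in\operatorname{ri}E$. Suppose that $(p-H)|_E$ has nonzero derivative at $y$.*

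*Then there is a PLQ function $\psi\ge0$ on a neighbourhood of $B$, vanishing outside any prescribed neighbourhood of $y$, with the following property. For all small $\epsilon>0$, the function $H+\epsilon\psi$ is locally convex on a fixed neighbourhood of $B$ and strongly convex on a fixed neighbourhood of $y$.*

*Proof.* We first write $H=H_1+H_2$ near $y$.

In the compact case, put $z=x-y$ and $H_1(x)=H(y)+H'(y;z)$. Let $p_1$ be an affine function supporting $p$ at $y$. Put $\theta=p_1-H_1$ and $n=1$.

In the conic case, normalize so that $H(y)=1$, and let $z$ be the class of $x$ modulo $\mathbb Ry$. Put $n(x)=\frac12H'(y;x)$ and $H_1=n^2$. Choose $\ell_0\in\frac12\partial p(y)$, and put $p_1=\ell_0^2$ and $\theta=\ell_0-n$.

In both cases the following properties hold.

- Near $y$, we have $p>p_1$ whenever $z\ne0$.
- The function $\theta$ is concave, homogeneous and PL in $z$.
- The function $H_2$ is a positive semidefinite form in $z$ on each cone of the tangent fan of the complex at $y$.
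- There is a direction $e$ of $E$ with $\theta(e)=1$. Every cone of the fan contains $\pm e$.

Let $m(z)$ be the distance to $\{H_2=0\}$ in a polyhedral norm. Then $cm^2\le H_2\le Cm^2$. Choose $\lambda>4H_2(e)$, and then $\gamma>0$ with $\lambda\gamma^2m^2\le H_2$.

*Step 1: a perturbation with vertex $y$.* For a small linear form $\ell(z)$, put
$$\theta_\ell=\theta+\ell,\qquad g_\ell=H_1+\lambda(\theta_\ell)_+^2.$$
The function $g_\ell$ is convex near $y$. Indeed, it is a convex function of $H_1$ (of $n$ in the conic case) and an affine function, and it is increasing in the first argument.

We have $g_\ell\le H$ on the cone $P=\{\theta_\ell\le\gamma m\}$. We have $g_\ell\ge H$ on a polyhedral cone $P'$ with $e$ in its interior.

Form a pair on a small neighbourhood of $y$ as follows. The pieces of $k$ come from the parts of $G(\partial H)$ and $G(\partial g_\ell)$ over that neighbourhood, so that $k^*=\max\{H,g_\ell\}$ there. The pieces of $f$ are $H$ on $P$, $g_\ell$ on $P'$, and $H_1+M|z|^2$ with $M$ large.

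Proposition 3.5 gives a solution that is PLQ near $y$. Write it as $H+\psi_\ell$. Since $0\le\psi_\ell\le M|z|^2$, the function $\psi_\ell$ is homogeneous in $z$ near $y$, and we extend it homogeneously. Then
$$\psi_\ell=0\ \text{ on }P,\qquad H_2+\psi_\ell=\lambda\theta_\ell^2\ \text{ on }P'. \tag{6}$$

*Step 2: moving the vertex.* Put $L(x)=x+\tau n(x)e$ with $\tau>0$ small. This map preserves every cone of the fan. Fix a small convex polyhedral neighbourhood $U$ of $y$, independent of $\ell$ and $\tau$. We claim that, for small $\epsilon$,
$$H+\epsilon\,\psi_\ell\circ L=(H-\epsilon H_2\circ L)+\epsilon(H_2+\psi_\ell)\circ L$$
is convex on $U$. We check Hessians and jumps.

On each cell, $H_2+\psi_\ell$ is positive semidefinite, and the Hessian of $H_2\circ L$ is at most a constant times that of $H$.

On a wall where $H_1$ has a kink, the jump of $H$ is bounded away from zero on $U$. It therefore dominates the perturbation.

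Across any other wall, $L$ is affine and $H_2+\psi_\ell$ has a nonnegative jump. The jump of $H_2$ is either zero or a nonnegative linear function on a cone containing $\pm e$. It is therefore unchanged by $L$. This proves the claim.

Let $\ell$ run through $0$ and a small basis of the linear forms in $z$, and put $\psi=\sum_\ell\psi_\ell\circ L$. By averaging, $H+\epsilon\psi$ is convex on $U$ for small $\epsilon$.

Near $y$, the second equality in (6) applies at $L(x)$. So a vector in the kernel of a Hessian of $H+\epsilon\psi$ is annihilated by all the differentials $d(\theta_\ell\circ L)$, and in the conic case also by $dn$. Such a vector is zero. This gives strong convexity near $y$.

*Step 3: the support.* If $U$ is small, then at every $x\in\partial U$ with $\theta\ge\gamma m$ we have
$$H\le p_1-c\theta+Cm^2\le p_1<p.$$
Thus $B\cap\partial U$ is disjoint from $\{\theta\ge\gamma m\}$. By compactness, it is also disjoint from $\{\theta_\ell\circ L\ge\gamma\,m\circ L\}$ when $\ell$ and $\tau$ are small enough. By (6), $\psi$ vanishes near $B\cap\partial U$. Extend it by zero outside $U$. □

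**Lemma 4.2.** *Let $k_1,k_2$ be PLQ and locally strongly convex near a compact polyhedral set $W$, and let $\eta>0$. There are a number $\bar\eta\in(0,\eta]$ and a PLQ function $M$ on $W$, locally convex in $\operatorname{int}W$, such that*
$$\max\{k_1,k_2\}\le M\le\max\{k_1,k_2\}+2\eta\nu.$$
*Moreover, $M=k_1$ where $k_1\ge k_2+2\eta\nu$, and $M=k_2+\bar\eta\nu$ where $k_2\ge k_1$.*

*Proof.* *Step 1.* We find a convex quadratic $\Lambda$ such that each $u=k_i+\Lambda$ has a PL map $\phi$ on $W$ with two properties. First, $u-|\phi|^2$ is PL, and it is zero in the conic case. Second,
$$u(x)\ge u(b)+\langle v,x-b\rangle+|\phi(x)-\phi(b)|^2\qquad(x,b\in W,\ v\in\partial u(b)), \tag{7}$$
where $\partial u$ is the local subdifferential.

By quadratic interpolation on a triangulation, extend both $k_i$ from a neighbourhood of $W$ to continuous PLQ functions on a large cube. In the conic case extend them to $X$. Choose hyperplanes $\{\ell_r=0\}$ such that both extensions are quadratic on the cells of their arrangement. Add a multiple of $|x|^2$ to make them strictly convex on every cell, and let $u_0$ be either of the resulting functions.

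Half the Hessians of $u_0$ define compatible Euclidean metrics on the cells. Let $\phi_0$ be given by (F4). In the conic case, take its germ at the origin, normalized by $\phi_0(0)=0$. Then $u_0-|\phi_0|^2$ is PL, and (7) holds for $(u_0,\phi_0)$ whenever $x$ and $b$ lie in a common closed cell.

Let $\Delta$ be the left side minus the right side of (7) for $(u_0,\phi_0)$. Put
$$S(x,b)=\sum_r\Big[(\ell_r(x)-\ell_r(b))^2-(|\ell_r(x)|-|\ell_r(b)|)^2\Big]\ge0.$$
If $S(x,b)=0$, then $x$ and $b$ lie in a common closed cell, so $\Delta\ge0$.

Subdivide $W$ and the graph of $\partial u_0$ over $W$ into suitable polytopes. On each product of these, both $\Delta$ and $S$ are affine in $x$ and affine in $(b,v)$. To see this for $\Delta$, note that along a segment of the graph the second derivatives of $u_0(b)$, $|\phi_0(b)|^2$ and $\frac12\langle v,b\rangle$ coincide.

Checking the finitely many pairs of vertices, we get $\Delta+CS\ge0$ for large $C$. Hence
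$$u=u_0+C\sum_r\ell_r^2,\qquad \phi=\big(\phi_0,(\sqrt C|\ell_r|)_r\big)$$
have the required properties. They also hold for $u+c\nu$ with $c\ge0$; in the conic case, append $\sqrt c\,x$ to $\phi$.

*Step 2.* Let $u_1,u_2$ have such maps $\phi_1,\phi_2$, with values in the same space. Both properties survive composition with a PL map that is isometric on each piece, and homogeneous in the conic case. We use this to make the images small.

In the compact case, replace each coordinate by its distance to a fine lattice in $\mathbb R$. The images then have joint diameter at most any given $\beta>0$.

In the conic case, fold the coordinate planes $(w_1,w_j)$, one after another, onto thin wedges at the positive $w_1$-axis, using dihedral groups. Any two image vectors then make an angle at most $\beta$.

Define
$$\widehat M(x)=\inf_w\ \max_{i=1,2}\ \sup_{b\in W,\ v\in\partial u_i(b)}\big\{u_i(b)+\langle v,x-b\rangle+|w-\phi_i(b)|^2\big\}.$$
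The expression in braces, minus $|w|^2$, is affine in $(x,w)$ and piecewise affine in $(b,v)$. So $\widehat M$ is the inf-projection of $|w|^2$ plus a polyhedral convex function. It is convex and PLQ by (F1). Taking $b=x$ gives $\widehat M\ge\max\{u_1,u_2\}$ on $W$.

Suppose that $u_1(x)\ge u_2(x)$; the other case is symmetric. In the compact case, take $w=\phi_1(x)$. By (7),
$$\widehat M(x)\le\max\{u_1(x),u_2(x)+\beta^2\}.$$

In the conic case, the expression in braces equals $\langle v,x\rangle-2\langle w,\phi_i(b)\rangle+|w|^2$, and (7) says that $\langle v,x\rangle\le2\langle\phi_i(x),\phi_i(b)\rangle$. The choice $w=\phi_1(x)/\cos\beta$ gives $\widehat M(x)\le u_1(x)/\cos^2\beta$. The choice $w=\phi_1(x)$ gives $\widehat M(x)=u_1(x)$ whenever $u_2(x)\le u_1(x)\cos^2\beta$.

Thus, for small $\beta$, the function $\widehat M$ is arbitrarily close to the maximum. It equals the maximum outside an arbitrarily thin neighbourhood of $\{u_1=u_2\}$.

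*Step 3.* Take a large integer $s$ and put $c_j=j\eta/s$ for $j=1,\dots,s$. Apply Step 2 to $k_1+\Lambda$ and $k_2+c_j\nu+\Lambda$, and subtract $\Lambda$. We obtain PLQ functions $M_j$ with $M_j+\Lambda$ convex. We can arrange that $M_j$ exceeds $\max\{k_1,k_2+c_j\nu\}$ by at most $\eta\nu/(3s)$, and equals it wherever
$$|k_1-k_2-c_j\nu|\ge\eta\nu/(3s).$$

Let $M$ be the average of the $M_j$, and let $\bar\eta$ be the average of the $c_j$. Near each point, all but at most one of the $M_j$ equal $k_1$ or $k_2+c_j\nu$. These are strongly convex with a constant independent of $s$. Since $\Lambda$ is also independent of $s$, the function $M$ is locally convex for large $s$. The other assertions follow from the construction. □

## 5 The interpolation theorem

**Theorem 5.1.** *A pair $(f,k)$ on $\mathbb R^N$ has a PLQ solution in each of the following cases.*

1. *Every piece is affine along every half-line in its domain. This holds in particular for compact pairs.*
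2. *Every piece is a convex quadratic form on a polyhedral cone. The solution can then be chosen homogeneous.*

*Proof.* We show that every compact or conic pair has a PLQ solution, under the standing assumption of Section 3. The conic case then gives $(\mathbf S_{N-1})\Rightarrow(\mathbf S_N)$, which proves item 2. The compact case follows, and Lemma 2.2 gives item 1.

*Step 1: an inner function.* Let $A=\{f=k^*\}$, and let $\rho$ be the distance to $A$ in a polyhedral norm. Put $\rho=1$ if $A$ is empty. By (F2) and Lemma 2.3, $f-c\rho^2\ge k^*$ for small $c>0$.

Apply Proposition 3.5 to the pair $(f-c\rho^2,k)$, and let $H$ be the smallest solution of the resulting refinement. Then $k^*\le H\le f$, the function $H$ is PLQ near $A$, and $H<f$ off $A$.

We claim that $H$ is PLQ near every point $x$ with $H(x)=(\operatorname{conv}f)(x)$. The infimum defining the convex envelope is attained, so
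$$x=\sum\lambda_ia_i,\qquad H(x)=\sum\lambda_if(a_i),$$
for some positive weights $\lambda_i$ with sum one. It follows that all $a_i$ belong to $A$, and that $H$ is affine on their convex hull. The relative interior of this hull contains $x$ and points arbitrarily close to $A$. Lemma 2.4 proves the claim.

*Step 2: an outer function.* Let $\mathcal N$ be the closed set of points near which $H$ is not PLQ. By Step 1, $H<\operatorname{conv}f$ on $\mathcal N$.

In the compact case, each point of $\mathcal N$ has an affine function that exceeds $H$ there and is strictly below $f$. Since $H$ is Lipschitz and $\operatorname{dom}f$ is bounded, finitely many affine functions strictly below $f$ also have a maximum exceeding $H$ outside a bounded set. In the conic case, use the functions $\ell_+^2$ with $\ell$ linear.

Take a finite maximum and add a small multiple of $|x|^2$. We obtain a strongly convex PLQ function $p<f$ such that $B=\{H\ge p\}$ is compact and disjoint from $\mathcal N$.

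Cover a neighbourhood of $B$ by a complex on whose cells $H$ and $p$ are quadratic. On each cell, $(p-H)/\nu$ has finitely many critical values. After adding a small generic positive multiple of $\nu$ to $p$, Lemma 4.1 therefore applies at every point of $\Sigma=\{H=p\}$.

*Step 3: gluing.* Choose the functions in Lemma 4.1 with compact supports in $\{H<f\}$, and let $\psi$ be a suitable finite sum of them. For all small $\epsilon>0$, the function $k_1=H+\epsilon\psi$ is PLQ and locally convex near $B$, and it satisfies $H\le k_1\le f$ there. It is locally strongly convex near a fixed polyhedral neighbourhood $W$ of $\Sigma$. We may assume that $\max\{H,p\}<f$ on $W$.

On $\partial W$ we have $|H-p|\ge c\nu$. Apply Lemma 4.2 to $k_1$ and $k_2=p$, with $\epsilon$ and $\eta$ small. The resulting function $M$ equals $k_1$ near $\partial W\cap B$, and $p+\bar\eta\nu$ near $\partial W\setminus B$. Define
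$$h=\begin{cases}k_1&\text{on }B\setminus W,\\ M&\text{on }W,\\ p+\bar\eta\nu&\text{elsewhere.}\end{cases}$$
This function is PLQ and locally convex, hence convex. In the conic case, convexity on lines through the origin follows from homogeneity and positivity. Finally, $k^*\le H\le h\le f$ when $\epsilon$ and $\eta$ are small enough. □

**Corollary 5.2.** *Let $f_1,\dots,f_r,g_1,\dots,g_s$ be real-valued convex PLQ functions on a polytope $K$, with $g_j\le f_i$ for all $i,j$. Then there is a convex PLQ function $h$ on $K$ with*
$$\max_jg_j\le h\le\min_if_i.$$

*Proof.* Take $f=\min_i f_i+\delta_K$. Let $k$ be the restriction of $\min_j(g_j+\delta_K)^*$ to a cube that contains a subgradient of each $g_j+\delta_K$ at each point of $K$. Then $(f,k)$ is a compact pair, and $k^*=\max_jg_j$ on $K$. □

## 6 Piecewise linear-quadratic elements of $\mathcal H(T)$

**Theorem 6.1.** *Let $A\subseteq\mathbb R^n\times\mathbb R^n$ be a nonempty monotone polyhedral set. Assume one of the following.*

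1. *The direction $(r,r^*)$ of every half-line in $A$ satisfies $\langle r,r^*\rangle=0$.*
2. *The set $A$ is a cone.*

*Then there is a convex PLQ function $h$ with $\mathcal Jh=h\ge\pi$ and $h=\pi$ on $A$.*

*In particular, let $T$ be a piecewise polyhedral maximal monotone operator on $\mathbb R^n$ with bounded domain, bounded range, or conic graph. Then $\mathcal H(T)$ contains a PLQ fixed point of $\mathcal J$.*

*Proof.* Put $f=\pi+\delta_A$ and $k(u,y)=f(y,u)$. For $(x,v),(y,u)\in A$,
$$f(x,v)+k(u,y)-\langle x,u\rangle-\langle v,y\rangle=\langle x-y,v-u\rangle\ge0.$$
So $(f,k)$ is a pair. Monotonicity also makes $\pi$ convex on every polyhedron contained in $A$. Theorem 5.1 gives a convex PLQ function $h_0$ such that $h_0\le\pi$ and $\mathcal Jh_0\le\pi$ on $A$.

Following Bauschke and Wang [1], take the proximal average
$$h(z)=\min_d\big\{\tfrac12h_0(z+d)+\tfrac12\mathcal Jh_0(z-d)+\tfrac12|d|^2\big\}.$$
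It is PLQ by (F1). The conjugate of a proximal average is the proximal average of the conjugates [1], so $\mathcal Jh=h$. The Fenchel–Young inequality then gives $h\ge\pi$. Taking $d=0$ gives $h\le\pi$ on $A$.

For the last assertion, a bounded domain forces $r=0$, and a bounded range forces $r^*=0$. □

The set $\{h=\pi\}$ in this theorem is polyhedral by (F2), and it is maximal monotone by [3].

**Corollary 6.2.** *Let $T$ be any piecewise polyhedral maximal monotone operator on $\mathbb R^n$, and let $K\subseteq\mathbb R^n\times\mathbb R^n$ be bounded. There is a convex PLQ function $h=\mathcal Jh\ge\pi$ such that*
$$\{h=\pi\}\cap K=G(T)\cap K.$$

*Proof.* Choose a cube $D\supseteq\mu(K)$, and apply Theorem 6.1 to the bounded set $A=G(T)\cap\mu^{-1}(D)$. By Minty's theorem, $\mu(A)=D$. Since $\mu$ is injective on the monotone set $\{h=\pi\}$, that set coincides with $A$ over $D$. □

The next consequence says that these operators arise from a PLQ subdifferential and a skew linear map, by eliminating one vector variable.

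**Corollary 6.3.** *Let $T$ be as in the last assertion of Theorem 6.1. There is a convex PLQ function $h$ on $\mathbb R^{2n}$ such that*
$$v\in T(x)\iff(2v,0)\in\partial h(x,u)+(u,-x)\ \text{ for some }u\in\mathbb R^n.$$

*Proof.* Take $h$ from Theorem 6.1. Monotonicity of $\partial h$ shows that the right side defines a monotone relation. If $v\in T(x)$, then $h(x,v)+h^*(v,x)=2\langle x,v\rangle$. Hence $(v,x)\in\partial h(x,v)$, and we may take $u=v$. Maximality of $T$ gives the converse. □

## 7 An obstruction at infinity

The hypotheses on the unbounded part of the graph cannot be dropped.

**Theorem 7.1.** *The map*
$$T(x_1,x_2)=\big(\max\{x_1-2|x_2|,\ 4x_1-4|x_2-1|\},\ x_2\big)$$
*is a piecewise affine, maximal monotone homeomorphism of $\mathbb R^2$. No element of $\mathcal H(T)$ is PLQ.*

*Proof.* On each piece, the quadratic form of the Jacobian is $(\alpha u_1+u_2)^2$ with $\alpha\in\{\pm1,\pm2\}$. So $T$ is monotone, and it is maximal by continuity. Its first component increases in $x_1$ with slope $1$ or $4$, so $T$ is a homeomorphism.

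For large $s$, the following points $(x;v)$ lie in $G(T)$:
$$a_1(s)=(-s,0;\,-s,0),\qquad a_2(s)=(s/2,1;\,2s,1),$$
$$b_\pm(s)=(2s\mp4,\ \pm3s-4;\ -4s\pm4,\ \pm3s-4).$$
Direct calculation gives $\pi(a_1(s))=s^2$, $\pi(a_2(s))=s^2+1$, and
$$\pi\big(b_\pm(s)-a_1(s)\big)=\pi\big(b_\pm(s)-a_2(s\mp3)\big)=0. \tag{8}$$

Let $h\in\mathcal H(T)$. For $b\in G(T)$, the affine function $z\mapsto\pi(z)-\pi(z-b)$ lies below $h$, by [2, Cor. 4.1 and (23)]. For $b=b_\pm(s)$, equation (8) shows that it equals $h$ at $a_1(s)$ and $a_2(s\mp3)$. So $h$ is affine on the segment joining these two points.

Restrict $h$ to the three-dimensional space
$$z(\lambda,\sigma,\xi)=\big(-\sigma+\tfrac32\xi,\ \lambda;\ -\sigma+3\xi,\ \lambda\big).$$
The point $(1-\lambda)a_1(s)+\lambda a_2(s\mp3)$ has coordinates
$$\sigma=s\mp3\lambda,\qquad \xi=\lambda\sigma\mp3\lambda(1-\lambda).$$
It follows that, for $0<\lambda<1$ and large $\sigma$,
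$$h=\sigma^2+10\lambda-9\lambda^2\quad\text{on both surfaces}\quad\xi=\lambda\sigma\pm3\lambda(1-\lambda). \tag{9}$$

Suppose that $h$ is PLQ. Choose finitely many planes
$$\alpha\xi+\beta\sigma+\gamma\lambda+\delta=0$$
such that, on each component of their complement, $h$ is either quadratic or identically $+\infty$. On either surface in (9), the left side of such an equation is $(\alpha\lambda+\beta)\sigma+O(1)$. If $\alpha=\beta=0$, it depends only on $\lambda$.

Fix a generic $\lambda\in(0,1)$ and take $\sigma$ large. The two corresponding points of the surfaces then lie in the same open component. On that component,
$$h-(\sigma^2+10\lambda-9\lambda^2)$$
is a polynomial of degree at most two that vanishes on open parts of two distinct irreducible quadrics. It is therefore zero. But $\sigma^2+10\lambda-9\lambda^2$ is not convex, a contradiction. □

## 8 Merit Functions for the Proximal Problem

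Given $c>0$ and $z\in\mathbb R^n$, the proximal system asks for $(x,v)$ with
$$v\in T(x),\qquad cv+x=z.$$
Section 7 of [2] associates with each $h\in\mathcal H(T)$ the convex merit function
$$\varphi_z(x,v)=|x-z|^2+c^2|v|^2-2c\langle v,z\rangle+2c\,h(x,v).$$
For the operators in the last assertion of Theorem 6.1, one choice of $h$ makes all these functions PLQ. For other piecewise polyhedral operators, including the one in Section 7, the same formula works on bounded sets of centres.

**Proposition 8.1.** *Let $T$ be a piecewise polyhedral maximal monotone operator on $\mathbb R^n$, let $c>0$, and let $Z\subseteq\mathbb R^n$ be bounded. There is a convex PLQ function $h$ with the following property. For every $z\in Z$, the function $\varphi_z$ is strongly convex and PLQ, vanishes at the solution $(x_z,v_z)$ of the proximal system, and satisfies*
$$\varphi_z(x,v)\ge|x-x_z|^2+c^2|v-v_z|^2\qquad\text{for all }x,v.$$

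*Proof.* The resolvent is nonexpansive, so the points $(x_z,v_z)$ with $z\in Z$ form a bounded set $K$. Take $h$ from Corollary 6.2. The identity
$$\varphi_z(x,v)=|cv+x-z|^2+2c\,(h-\pi)(x,v)$$
shows that $\varphi_z\ge0$, with equality at $(x_z,v_z)$. The estimate follows because $\varphi_z-|x|^2-c^2|v|^2$ is convex. □
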